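# A Short Proof That Two Hidden Unit Nets Are Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

Baum (1990) proved that an intersection of two open half spaces with boundaries through the origin can be PAC learned in polynomial time. The learner needs either examples from a distribution with $D(x)=D(-x)$, or examples from any distribution together with membership queries. We give a simpler proof of both statements, with the same kind of hypothesis: a net with one linear and one quadratic threshold hidden unit. The two units are trained together, one mistake at a time. The quadratic unit is sometimes taught a wrong answer, but by symmetry this happens no more often, on average, than the linear unit is corrected. The only tool is the classical mistake bound for a single half space.

## 1 Introduction

A negative example of an intersection of two half spaces does not reveal which of the two it violates. This is what makes even the smallest nets with hidden units hard to train. For arbitrary distributions, without queries, the best algorithms we know in dimension $n$ take time exponential in about $\sqrt n$ (Alman et al. 2026; Lu 2026).

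Baum (1990) obtained polynomial time for planes through the origin and symmetric distributions. He started from an observation that he credits to Blum and to Valiant and Warmuth: the positive wedge, together with its reflection in the origin, is described by one quadratic inequality. His algorithm first fits a half space that cuts off the reflected wedge, and then fits a quadratic form inside that half space. Klivans et al. (2009) and Balcan and Zhang (2017) carried this two stage scheme over to log-concave and $s$-concave distributions. Blum et al. (1995) extended the query algorithm to arbitrary planes.

In the two stage scheme, one point of the reflected wedge can make the second fit infeasible. The accuracy of the first stage must therefore be tuned to the sample size of the second. Baum's analysis uses two VC bounds, a conditional distribution, and a separate case for rare positive examples. For queries he gives a second algorithm, with three cases.

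We make no attempt to keep the reflected wedge out of the training data. We let its points through, and charge them to the mistakes of the linear unit. All the steps just listed then become unnecessary, and the query theorem becomes a corollary. The form of the hypothesis and the pairing of $x$ with $-x$ are Baum's. What we believe to be new is the joint training rule and the charging argument.

We use the PAC model (Valiant 1984) with Baum's convention on precision: examples lie in the unit ball, on a lattice of spacing $2^{-a}$. After rescaling, the domain is the finite set
$$X=\{x\in\mathbb Z^n:\|x\|\le 2^a\}.$$
The learner may toss coins, and it receives independent examples $(x,f(x))$, with $x$ drawn from an unknown distribution $D$ on $X$. A class is *learnable* if some learner, for every target $f$ in the class, every $D$, and all $0<\epsilon,\delta<1$, runs in time polynomial in $n,a,1/\epsilon,1/\delta$ and with probability at least $1-\delta$ outputs a $g$ with
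$$\operatorname{err}_D(g)=\Pr_{x\sim D}[g(x)\ne f(x)]<\epsilon .$$
It is *$i$-learnable* if this holds for every $D$ that is *inversion symmetric*, meaning that $D(x)=D(-x)$ for all $x$. A *membership query* returns $f(x)$ at a point of the learner's choice. Theorems 3 and 4 below are Baum's theorems of the same numbers.

## 2 Preparatory Remarks on Learning One Half Space

A single half space can be learned efficiently with polynomially many mistakes, for instance by the ellipsoid method. We use this fact in the following form. A *unit* holds a rational weight vector $w\in\mathbb Q^d$. A *correction* hands it a nonzero $z\in\mathbb Z^d$ with $\|z\|\le B$ and $w\cdot z\le0$, after which the unit updates $w$.

**Theorem 1.** (After Maass and Turán 1994). *For all integers $d,B\ge1$ there are a number $K\ge1$ and a rule for initializing and updating $w$ such that the first $K$ corrections, however chosen, never all lie in one open half space $\{z:p\cdot z>0\}$. Both $K$ and the time for these $K$ updates are polynomial in $d$ and $\log 2B$.*

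For completeness, the Appendix gives an elementary proof.

We adopt the familiar device of resetting a unit to its initial state after every $K$ corrections. Every update then takes polynomial time. Moreover, each completed block of $K$ corrections has a member outside any given open half space through the origin. Therefore:

$$\text{if at most } b \text{ corrections violate } p\cdot z>0,\text{ there are fewer than } K(b+1) \text{ corrections in all.}\tag{1}$$

## 3 Learning from Examples Alone

Let $F$ consist of the functions
$$f(x)=1\iff u\cdot x>0\ \text{ and }\ v\cdot x>0,$$
with $u,v\in\mathbb R^n$ arbitrary. As Baum observes, a net with two zero threshold hidden units is essentially such a function: off its two planes, it agrees with a member of $F$ or with the complement of one. Like him, we state the theorems for $F$. We assume no margin, and examples may lie on the planes.

Our hypothesis is
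$$g(x)=1\iff w\cdot x>0\ \text{ and }\ x^{T}Qx>0 .$$
The vector $w$ is held by a *linear unit*, with $d=n$ and $B=2^a$. The matrix $Q$ is held by a *quadratic unit*, with $d=n^2$ and $B=4^a$. Here we regard matrices as vectors, so that $x^TQx=Q\cdot xx^T$. Let $K_1$ and $K_2$ be the values of $K$ for the two units.

The idea is to blame the linear unit when it rejects a positive example, and to blame the quadratic unit for every other mistake. One *round* of training is as follows.

1. Draw an example $(x,f(x))$. If $g(x)=f(x)$, do nothing.
2. If $g(x)\neq f(x)$ and $w\cdot x\le0$, correct the linear unit with $x$.
3. If $g(x)\neq f(x)$ and $w\cdot x>0$, correct the quadratic unit, with $xx^T$ if $f(x)=1$ and with $-xx^T$ if $f(x)=0$.

These corrections are legal. No mistake occurs at $x=0$, and a mistake in step 3 means that $x^TQx\le 0$ for a positive $x$ or $x^TQx>0$ for a negative $x$.

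**Theorem 2.** *If $f\in F$ and $D$ is inversion symmetric, the expected number of mistakes in any number of rounds is less than $2K_1K_2$.*

**Proof.** Let $\ell$ and $q$ count the corrections of the linear and quadratic units, so that there are $\ell+q$ mistakes. Call $x$ *bad* if $f(-x)=1$ and $w\cdot x>0$ for the current $w$. Let $b$ count the rounds whose example is bad.

Every correction of the linear unit is a positive example, and so satisfies $u\cdot z>0$. By (1),
$$\ell\le K_1-1 .$$

If $x$ is bad, then $-x$ is positive and $w\cdot(-x)<0$, so drawing $-x$ would have triggered step 2. Given the earlier rounds, $w$ is fixed and $-x$ is as likely to be drawn as $x$. Summing over the bad $x$ and then over the rounds gives
$$\mathbb E\,b\le\mathbb E\,\ell. \tag{2}$$

Now let $P=uv^T-\eta I$, so that $x^TPx=(u\cdot x)(v\cdot x)-\eta\|x\|^2$. As $X$ is finite, we can choose $\eta>0$ so small that $x^TPx>0$ for every positive $x$. If $x\ne0$ and both $x$ and $-x$ are negative, then $(u\cdot x)(v\cdot x)\le0$, and so $x^TPx<0$. Thus every correction $z$ in step 3 satisfies $P\cdot z>0$ unless its example is bad. By (1),
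$$q<K_2(b+1).$$

Together the three inequalities give $\mathbb E(\ell+q)<K_1+K_1K_2\le2K_1K_2$. Q.E.D.

It remains to stop at a random time, a standard way of turning a mistake bound into a hypothesis (see Helmbold and Warmuth 1995).

**Theorem 3.** (Baum 1990). *$F$ is $i$-learnable, with a hypothesis net whose two hidden units are a linear threshold and a quadratic threshold.*

**Proof.** Let $T$ be the least power of two with $T\ge2K_1K_2/(\epsilon\delta)$. Choose $t$ uniformly from $\{0,\dots,T-1\}$, train for $t$ rounds, and output $g$. This takes polynomial time. For each fixed $t$, the expected error of $g$ is the probability of a mistake in round $t+1$. Averaging over $t$ and applying Theorem 2 gives
$$\mathbb E\operatorname{err}_D(g)<2K_1K_2/T\le\epsilon\delta .$$
By Markov's inequality, $\Pr[\operatorname{err}_D(g)\ge\epsilon]<\delta$. Q.E.D.

## 4 Some Remarks on Robustness and Cost

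Symmetry entered only in (2). Suppose merely that $D(-x)\le\kappa D(x)$ for every positive $x$, where $\kappa\ge1$. Then $\mathbb E\,b\le\kappa\,\mathbb E\,\ell$, and Theorem 2 holds with the bound $2\kappa K_1K_2$. (Baum also notes a one-sided relaxation of symmetry.) Since (2) was proved round by round, an adversary who sees the past may even choose a new distribution of this kind in every round.

If the target may be either a member of $F$ or the complement of one, run two copies of the learner, the second with labels and predictions reversed, and ignore zero corrections. Use one copy until it makes a mistake, then switch to the other, and so on. The total number of mistakes is at most one more than twice that of the appropriate copy, so the proof of Theorem 3 applies with $T$ four times as large.

We have aimed at a short proof rather than a small polynomial. The algorithm uses $O(K_1K_2/(\epsilon\delta))$ examples. This is better than Baum's sample size in $\epsilon$, but it is worse in $n$, and it depends on $a$, which in his algorithm affects only the running time.

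## 5 Learning with Queries

One query per example is enough to make any distribution symmetric.

1. Draw $(x,f(x))$ from $D$ and toss a fair coin.
2. On heads, pass $(x,f(x))$ to the learner. On tails, query $-x$ and pass on $(-x,f(-x))$.

**Theorem 4.** (Baum 1990). *With membership queries, $F$ is learnable under every distribution, with the same kind of hypothesis net.*

**Proof.** The examples passed on are independent, and their distribution $D'(x)=[D(x)+D(-x)]/2$ is inversion symmetric. Since $D\le2D'$, every $g$ has $\operatorname{err}_D(g)\le2\operatorname{err}_{D'}(g)$. Apply Theorem 3 to $D'$ with accuracy $\epsilon/2$. Q.E.D.

## 6 Concluding Remarks

The learner of Section 3 never finds out which unit was responsible for a false positive. It is enough that each wrong assignment of blame has an equally likely mirror image, in which the responsible unit is known and makes progress. The argument needs the planes to pass through the center of symmetry, and it does not address arbitrary distributions without queries.

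## Appendix: Proof of Theorem 1

The update below is an online Newton step (Hazan et al. 2007; compare Cesa-Bianchi et al. 2005). Each correction is first normalized in the current metric, as in the ellipsoid method; Cai et al. (2026) use a related normalization. We normalize by powers of two so that no rounding is needed.

Put $W=\sqrt d\,(2B)^d$. Let $m$ be the least positive integer with
$$(5/4)^m>(1+4m^2B^2W^2)^d. \tag{3}$$
Then $m=O(d^2\log2B)$. Take $K=m^2$.

Start with $w=0$ and $A=I$. Given a correction $z$, choose $\lambda=2^j$, $j\in\mathbb Z$, so that $y=\lambda z$ satisfies $1/(4m)<y^TA^{-1}y\le1/m$. Replace $A$ and $w$ by
$$A'=A+yy^T,\qquad w'=w+(A')^{-1}y .$$

By Cauchy–Schwarz, $A'\preceq(1+1/m)A$, so $I\preceq A\preceq e^mI$ throughout the $K$ updates. Hence $|j|=O(m+\log B)$, and the entries of $A$ are dyadic rationals of polynomial length. The vector $w$ is a sum of at most $K$ solutions of linear systems with such entries. Exact arithmetic therefore takes polynomial time.

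Suppose that $K$ corrections $z_i$ lie in an open half space through the origin. Then the system $p\cdot z_i\ge1$ is feasible. It has a basic solution, in which some coordinates solve a nonsingular square integer system with right side all ones, and the rest are zero. By Cramer's rule and Hadamard's inequality, this solution has norm at most $W$. Dividing by $W$, we get $p$ with $\|p\|\le1$ and $p\cdot z_i\ge1/W$ for all $i$.

Let $\Phi=(p-w)^TA(p-w)$, which is initially at most 1. At a correction put $s=y\cdot(p-w)$. Then $s\ge\lambda/W>0$ because $w\cdot z\le0$, and $s^2\le\Phi/m$ by Cauchy–Schwarz. Expanding gives
$$\Phi'=\Phi+s^2-2s+y^T(A')^{-1}y\le\Phi+s(s-2)+1/m .$$
By induction, $\Phi\le1+k/m$ after $k\le K$ corrections: this bound is at most $2m$, so it forces $0<s<2$ at the next correction.

Thus $\lambda<2W$ and $\|y\|<2BW$ at every correction, and the final matrix has
$$\det A\le(1+4m^2B^2W^2)^d .$$
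But each correction multiplies $\det A$ by $1+y^TA^{-1}y>1+1/(4m)$, so
$$\det A>\bigl(1+1/(4m)\bigr)^{m^2}\ge(5/4)^m .$$
This contradicts (3). Q.E.D.
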